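# Separation Conditions and the Optimal Degree of Approximants for Nonlinear Input-Output Maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the uniform approximation of a bounded input-output map by a bank of $k$ filters, possibly nonlinear, followed by a memoryless polynomial. Known separation criteria decide whether good approximants exist. We determine the degree that they require in the worst case. Suppose that the filter outputs lie in $[-1,1]$, and that the map varies by at most $\omega$ whenever each of these outputs varies by at most $\delta$. We show that a polynomial of total degree

$$O\big(\delta^{-1}[\,k+\log(k+1)\log(1/\eta)\,]\big)$$

achieves an error of $\omega/2$ plus a fraction $\eta$ of the oscillation of the map. For $\delta\le1/8$ and $\eta\le1/16$, this degree is optimal to within an absolute constant, jointly in $k$, $\delta$ and $\eta$. The result extends to unequal resolutions, and it assumes no causality, time-invariance, continuity, or memory condition. As an application, we find the order of the Volterra series needed for scalar systems that are Lipschitz in a fading-memory weighted supremum norm.

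## 1. INTRODUCTION

Many models of nonlinear systems consist of dynamic elements $h_1,\dots,h_k$ whose outputs feed a memoryless map $N$. The idea goes back to Wiener. Such models were shown in [1] to approximate fading-memory systems, and in [2] to approximate large classes of maps with approximately-finite memory.

Our starting point is Theorem 1 of [3]. It concerns a causal time-invariant map $G$ with approximately-finite memory, and a family $H$ of continuous causal time-invariant filters that is closed under a memory-limiting operation. It says that $G$ can be approximated arbitrarily well, with the $h_j$ taken from $H$, exactly when $G$ is continuous on each finite horizon and $H$ distinguishes every pair of input histories that $G$ distinguishes. It gives no information about how complicated $N$ must be.

Separation conditions have since become standard in reservoir computing [4], where versions that dispense with fading memory of the filters are known [5]. It is also known that the least error of an unrestricted $N$ is half the variation that the filters leave unresolved. This is the radius-of-information principle; see [6, Section 3] for a recent treatment that includes noisy measurements. Approximation rates are available for particular architectures and classes of systems [7], [8]. None of these results determines the degree of a polynomial $N$ from the quality of the separation.

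There is related work on polynomials. Jackson theorems that track the dimension are given in [9] for Euclidean moduli of continuity and in [10] for the Boolean cube. Polynomials that peak at one point are studied in [11], [12]. In [13], [14], polynomials in Boolean variables are made insensitive to noise without the logarithmic loss that comes from treating each variable separately. That phenomenon suggested that a similar saving might be possible here.

In this paper we replace the criterion of [3] by an estimate that holds for all bounded maps and all bounded filters. Let the filter outputs lie in $[-1,1]$. For a common resolution $\delta\le1/8$ and a relative excess error $\eta\le1/16$, we show that the worst-case degree of $N$ lies between two absolute multiples of

$$\frac{k+\log(k+1)\log(1/\eta)}{\delta}.$$

The customary construction, a product of one-variable kernels, gives $k\log(k/\eta)/\delta$. The factor $\log k$ can thus be removed when $\eta$ is fixed, and $k^2$ becomes $k\log k$ when $\eta=2^{-k}$. The logarithm of $k$ that remains cannot be removed, although it is absent from the Boolean result in [14]. To our knowledge, neither this upper bound nor the matching lower bound has appeared before.

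Section 2 contains these results, a derivation of the theorem of [3] from them, and the application to Volterra series.

## 2. APPROXIMATION OF INPUT-OUTPUT MAPS

### 2.1. Preliminaries

Let $C$ be a compact subset of $\mathbb R^d$ containing the origin, let $\mathbb Z_+=\{0,1,\dots\}$, and let $S$ be the set of maps from $\mathbb Z_+$ to $C$. We put $s(n)=0$ for $n<0$. An input-output map $G$ takes $S$ into the real functions on $\mathbb Z_+$. We regard it as the function $G(s,n)=(Gs)(n)$ on $X=S\times\mathbb Z_+$. The supremum norm is written $\|\cdot\|$, and $\operatorname{osc}G=\sup G-\inf G$.

The map $G$ is *causal* if $G(s,n)$ depends only on $u=(s(0),\dots,s(n))$. In that case we write $G(s,n)=G_n(u)$, which defines $G_n$ on $C^{n+1}$. It is *time-invariant* if delaying the input delays the output by the same amount, zeros being inserted in both.

Let $W_{n,\alpha}s$ agree with $s$ on $[n-\alpha,n]$ and vanish elsewhere, and put $G^\alpha(s,n)=G(W_{n,\alpha}s,n)$. The map has *approximately-finite memory* if $\inf_\alpha\|G-G^\alpha\|=0$. We call $G$ *regular* if it has these three properties and every $G_n$ is continuous.

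Let $I=[-1,1]$. A *bank* is a list $M=(h_1,\dots,h_k)$ of bounded input-output maps. It is *normalized* if $M(X)\subset I^k$, which can always be arranged by scaling. For $C=I$, the *delay line* is the bank

$$M(s,n)=(s(n),\dots,s(n-k+1)),$$

whose range is $I^k$.

For positive $\delta_1,\dots,\delta_k$, define the *separation modulus*

$$\omega(G;M,\delta)=\sup\{|G(x)-G(x')|:\ |h_j(x)-h_j(x')|\le\delta_j\text{ for all }j\}.$$

We number the filters so that $\delta_1\le\dots\le\delta_k$, and set

$$A=\sum_{j=1}^k\frac1{\delta_j},\qquad B=\max_{j\le k}\frac{\log(j+1)}{\delta_j},\qquad \Lambda(\delta,\eta)=A+B\log\frac1\eta .$$

Logarithms are natural, and "degree" means total degree. We write $\hat f(\xi)=\int f(t)e^{-i\xi\cdot t}dt$, $|\xi|_1=\sum|\xi_j|$, and $\cos\theta=(\cos\theta_1,\dots,\cos\theta_k)$. A function on $\mathbb R^k$ is called *even* if it is even in each variable.

Two standard facts will be used.

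**P.1.** Let $K$ be real, even and integrable, with $\hat K(\xi)=0$ for $|\xi|_1>p$. Let $F$ be real, bounded, Borel, even, and $2\pi$-periodic in each variable. Then $(K*F)(\theta)=N(\cos\theta)$ for a polynomial $N$ of degree at most $p$.

Indeed, $K*F$ is continuous and even, and its Fourier coefficients vanish for $|\ell|_1>p$. It is therefore a linear combination of the products $\prod_j\cos\ell_j\theta_j$ with $|\ell|_1\le p$.

**P.2.** If a polynomial has strictly alternating signs on a product of $k$ equally spaced sets, the $j$th having $\ell_j+1\ge2$ points, then its degree is at least $\sum\ell_j$.

Indeed, its mixed difference of orders $\ell_1,\dots,\ell_k$ is a sum of nonzero terms of one sign. This difference annihilates every monomial of degree less than $\sum\ell_j$.

### 2.2. Separation and the Degree of Approximation

Our main result is as follows.

**Theorem 1:** Let $k\ge1$, $0<\delta_1\le\dots\le\delta_k$ and $0<\eta\le1/4$, and put $\Lambda=\Lambda(\delta,\eta)$.

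(a) Let $G$ be bounded and let $M=(h_1,\dots,h_k)$ be a normalized bank. There is a polynomial $N$ of degree at most $800\Lambda$ such that

$$\|G-N\circ M\|\le\tfrac12\,\omega(G;M,\delta)+\eta\operatorname{osc}G. \tag{1}$$

Moreover, $\inf G\le N\le\sup G$ on $I^k$, and the right side of (1) bounds $|G(x)-N(z)|$ whenever $z\in I^k$ and $|z_j-h_j(x)|\le\delta_j/4$ for all $j$.

Suppose now that $\delta_k\le1/8$ and $\eta\le1/16$.

(b) Let $C=I$ and let $M$ be the delay line of length $k$. There is a regular $G$ for which every polynomial satisfying (1) has degree at least $\Lambda/15000$.

(c) For a suitable $C\subset I^k$ and the bank $M(s,n)=s(n)$, the conclusion of (b) holds for a regular $G$ with $\omega(G;M,\delta)=0$.

By (c), replacing the coefficient $\frac12$ in (1) by any larger number would not reduce the order of the worst-case degree.

The proof rests on two lemmas. The first supplies a smoothing kernel. Obtaining a positive kernel by squaring a band-limited function is a classical device, going back to Fejér. The point here is the choice of that function and its truncation to a set of bounded total frequency.

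**Lemma 1:** Let $0<\delta_1\le\dots\le\delta_k$ and $0<\eta\le1/4$, and put $\Delta=\{t:|t_j|<\delta_j\text{ for all }j\}$. There is an even probability density $K$ on $\mathbb R^k$ such that

$$\int_{\mathbb R^k\setminus\Delta}K\le\eta,\qquad \hat K(\xi)=0\ \text{ for }|\xi|_1>200\Lambda(\delta,\eta).$$

**Proof:** For $a>0$ let $J(a)=\int_{\mathbb R}e^{-a\cosh u}du$. The substitution $v=\sinh(u/2)$ gives

$$J(a)=2e^{-a}\int_{\mathbb R}e^{-2av^2}(1+v^2)^{-1/2}dv.$$

Replacing $v$ by $\sqrt2\,v$ in the expression for $J(a/2)$, we get

$$J(a/2)\le\sqrt2\,e^{a/2}J(a). \tag{2}$$

Put $L=\log(1/\eta)$, $\sigma=1/(16B)$ and $a_j=2L/(j+1)^2$. Define probability densities on $\mathbb R$ by

$$g_j(t)=\frac{\exp(-a_j\cosh(t/\sigma))}{\sigma J(a_j)}.$$

For $|v|\le1$ we have $\operatorname{Re}\cosh(u+iv)\ge\frac12\cosh u$. We may therefore move the path of integration for $\hat g_j$ to $\operatorname{Im}t=\pm\sigma$. By (2),

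$$|\hat g_j(\xi)|\le\sqrt2\,e^{a_j/2}e^{-\sigma|\xi|}. \tag{3}$$

If $|t|\ge\delta_j/2$, then $|t|/\sigma\ge8\log(j+1)$, so $\cosh(t/\sigma)\ge1+(j+1)^8/4$. Apply this to half of the exponent in $g_j$, and use (2) for the other half. Since $(j+1)^6\ge64j$,

$$\tau_j:=\int_{|t|\ge\delta_j/2}g_j\le\sqrt2\,e^{-L(j+1)^6/4}\le\sqrt2\,\eta^{16j}. \tag{4}$$

Let $b_j$ be the symmetric triangular probability density on $[-\delta_j/2,\delta_j/2]$. Then $b_j\le2/\delta_j$, and $\hat b_j(\xi)=(\sin v/v)^2$ with $v=\delta_j\xi/4$. Hence

$$\int|\xi|\,\hat b_j(\xi)^2d\xi\le\frac{16}{\delta_j^2}\int\min(|v|,|v|^{-3})\,dv=\frac{32}{\delta_j^2}. \tag{5}$$

The probability density $\psi_j=g_j*b_j$ is even, is bounded by $2/\delta_j$, and has mass at most $\tau_j$ outside $(-\delta_j,\delta_j)$. Using the Schwarz inequality for the first estimate, we obtain

$$\|\psi_j\|_2^2\ge\frac{(1-\tau_j)^2}{2\delta_j}\ge\frac1{4\delta_j},\qquad \int_{|t|\ge\delta_j}\psi_j^2\le\frac{2\tau_j}{\delta_j}\le8\tau_j\|\psi_j\|_2^2. \tag{6}$$

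Let $\mu_j$ be the probability measure with density $|\hat\psi_j|^2/(2\pi\|\psi_j\|_2^2)$. Since $|\hat g_j|\le1$, this density is at most $(2\delta_j/\pi)|\hat g_j|\hat b_j^2$. The inequality $e^v\le1+ve^v$, together with (3) and (5), yields

$$\int e^{\sigma|\xi|}d\mu_j\le1+29\,e^{a_j/2}\frac\sigma{\delta_j}\le\exp\Big(\frac{a_j}2+\frac{29\sigma}{\delta_j}\Big).$$

Let $\mu=\mu_1\times\dots\times\mu_k$ and $R=29A+96LB$. Since $\sum a_j/2\le L$, Markov's inequality gives

$$\mu\{|\xi|_1>R\}\le\exp(-\sigma R+L+29\sigma A)=\eta^5. \tag{7}$$

Now put $\Psi(t)=\prod_j\psi_j(t_j)/\|\psi_j\|_2$. Define $\Phi$ by setting $\hat\Phi=\hat\Psi$ where $|\xi|_1\le R$, and $\hat\Phi=0$ elsewhere. The function $\Phi$ is real and even. By (7) and Plancherel's theorem,

$$\|\Psi-\Phi\|_2^2\le\eta^5,\qquad \|\Phi\|_2^2\ge1-\eta^5.$$

By (4) and (6), the integral of $\Psi^2$ outside $\Delta$ is at most $8\sum\tau_j\le\eta^5$. That of $\Phi^2$ is therefore at most $4\eta^5$.

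Take $K=\Phi^2/\|\Phi\|_2^2$. Its mass outside $\Delta$ is at most $4\eta^5/(1-\eta^5)\le\eta$. Its transform is a multiple of $\hat\Phi*\hat\Phi$, which vanishes for $|\xi|_1>2R$. Finally, $2R\le200\Lambda(\delta,\eta)$. ∎

The second lemma accounts for the factor $\log(j+1)$ in $B$.

**Lemma 2:** Let $m\ge1$, $0<\beta\le1/4$ and $L>0$. Let $P$ be a polynomial of degree $p$ in $m$ variables with $P(0)\ne0$. Suppose that $|P(z)|\le e^{-L}|P(0)|$ for all $z\in I^m$ with $\max_j|z_j|\ge\beta$. Then

$$p\ge\frac{L\log(m+1)}{1800\,\beta}.$$

**Proof:** Clearly $p\ge1$. Put

$$Q(\theta)=\frac{P(\sin\theta_1,\dots,\sin\theta_m)}{\max_{I^m}|P|},\qquad b=\arcsin\beta,\qquad r=\min\Big(b,\frac L{4p}\Big).$$

Note that $b\le\pi\beta/2\le\pi/8$. The frequencies $\ell$ of the trigonometric polynomial $Q$ satisfy $|\ell|_1\le p$. On $\mathbb R^m$ the maximum of $|Q|$ is $1$, and $|Q(\theta)|\le e^{-L}$ if $\operatorname{dist}(\theta_j,\pi\mathbb Z)\ge b$ for some $j$.

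Let $\theta\in\mathbb R^m$ and $y\in[-r,r]^m$. The entire function $\zeta\mapsto e^{ip\zeta}Q(\theta+\zeta y/r)$ is bounded in the upper half-plane and has modulus at most $1$ on the real axis. Evaluating at $\zeta=ir$ gives

$$\log|Q(\theta+iy)|\le pr. \tag{8}$$

If $\operatorname{dist}(\theta_j,\pi\mathbb Z)\ge2b$ for some $j$, the same function has modulus at most $e^{-L}$ on $[-b,b]$. This interval has harmonic measure at least $1/2$ at $ir$. The Poisson inequality then gives

$$\log|Q(\theta+iy)|\le pr-L/2\le-L/4. \tag{9}$$

Define

$$u(y)=\log\max_{\theta\in\mathbb R^m}|Q(\theta+iy)|,\qquad \kappa=1/\cosh(2\pi b/r),$$

and let $e_j$ be the $j$th unit vector. We claim that if $y\in[-r,r]^m$, $y_j=0$ and $u(y)\ge0$, then

$$u':=\max\{u(y+re_j),\,u(y-re_j)\}\ge u(y)+\kappa L/4. \tag{10}$$

To see this, choose $\theta$ attaining $u(y)$. By (9), $\operatorname{dist}(\theta_j,\pi\mathbb Z)<2b$. Since $8b\le\pi$, both numbers $\theta_j\pm4b$ are at distance at least $2b$ from $\pi\mathbb Z$. Consider the subharmonic function

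$$\varphi(\zeta)=\log|Q(\theta+iy+\zeta e_j)|$$

on the rectangle $|\operatorname{Re}\zeta|\le4b$, $|\operatorname{Im}\zeta|\le r$. It is at most $u'$ on the horizontal sides and, by (9), at most $-L/4$ on the vertical sides. As $\varphi(0)=u(y)\ge0$, the maximum principle shows that $u'\ge0$.

The harmonic function $v(\zeta)=\kappa\operatorname{Re}\cosh(\pi\zeta/(2r))$ vanishes on the horizontal sides and is at most $1$ on the vertical sides. Thus $\varphi+Lv/4\le u'$ on the boundary, and hence at $0$. This is (10).

Start from $u(0)=0$ and apply (10) for $j=1,\dots,m$ in turn, each time moving to the maximizing point. By (8),

$$m\kappa L/4\le pr.$$

If $r=b$, this gives $p\ge mL/(4b\cosh2\pi)\ge L\log(m+1)/(1100b)$. Otherwise $r=L/(4p)<b$. Then $1<4bp/L$ and $m\le1/\kappa\le\exp(8\pi bp/L)$, so

$$\log(m+1)\le1+\log m\le(4+8\pi)bp/L.$$

In both cases the lemma follows from $b\le\pi\beta/2$. ∎

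**Proof of Theorem 1:** We begin with (a). Write $\omega=\omega(G;M,\delta)$. For $z\in I^k$ let

$$X_z=\{x\in X:|h_j(x)-z_j|<\delta_j/2\text{ for all }j\}.$$

Put $f(z)=\frac12(\sup_{X_z}G+\inf_{X_z}G)$ if $X_z$ is nonempty, and $f(z)=\inf G$ otherwise. The set on which $X_z\ne\emptyset$ is relatively open. On that set the supremum is lower semicontinuous and the infimum is upper semicontinuous. So $f$ is Borel. It takes values in $[\inf G,\sup G]$, and

$$|G(x)-f(z)|\le\omega/2\qquad(x\in X_z). \tag{11}$$

Apply Lemma 1 with $\delta/4$ in place of $\delta$. By P.1, the formula

$$N(\cos\theta)=\int f(\cos(\theta-t))K(t)\,dt$$

defines a polynomial of degree at most $800\Lambda$. Its values on $I^k$ lie in $[\inf G,\sup G]$.

Let $z=\cos\theta$ satisfy $|z_j-h_j(x)|\le\delta_j/4$ for all $j$. If $|t_j|<\delta_j/4$ for all $j$, then $x\in X_{\cos(\theta-t)}$ and (11) applies. The remaining $t$ have mass at most $\eta$, and for them $|G(x)-f(\cos(\theta-t))|\le\operatorname{osc}G$. This proves (a).

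For (b) and (c), we first construct nonempty compact sets $E_0,E_1\subset I^k$, with $0\in E_1$, that have two properties:

1) If $z\in E_0$ and $z'\in E_1$, then $|z_j-z'_j|>\delta_j$ for some $j$.

2) Every polynomial $P$ with $|P|\le3\eta$ on $E_0$ and $|P-1|\le3\eta$ on $E_1$ has degree at least $\Lambda/15000$.

Suppose that $A\ge\Lambda/2$. Put $n_j=\lceil1/\delta_j\rceil-1$, so that $n_j<1/\delta_j\le2n_j$. Take the grid of points $(i_1/n_1,\dots,i_k/n_k)$ with integers $|i_j|\le n_j$. Let $E_1$ consist of the points with $\sum i_j$ even, and $E_0$ of the others. Property 1) is clear. In 2), the polynomial $P-\frac12$ alternates in sign, so by P.2 its degree is at least $\sum2n_j\ge A$.

If instead $A<\Lambda/2$, then $B\log(1/\eta)\ge\Lambda/2$. Choose $m$ with $B=\log(m+1)/\delta_m$, and take

$$E_1=\{0\},\qquad E_0=\{z\in I^k:\max_{j\le m}|z_j|\ge2\delta_m\}.$$

Property 1) holds because $\delta_j\le\delta_m$ for $j\le m$. For 2), note that $3\eta/(1-3\eta)\le\sqrt\eta$. Set the last $k-m$ variables equal to zero, and apply Lemma 2 with $\beta=2\delta_m$ and $L=\frac12\log(1/\eta)$. The degree is at least $B\log(1/\eta)/7200\ge\Lambda/14400$.

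To prove (c), take $C=E_0\cup E_1$. Let $G(s,n)$ be $-1$ if $s(n)\in E_0$, and $0$ if $s(n)\in E_1$. This map is regular, its oscillation is $1$, and its separation modulus is zero by 1). If $N$ satisfies (1), then 2) applies to $N+1$.

To prove (b), use compactness to choose open neighborhoods $U_0,U_1$ of $E_0,E_1$ that still have property 1). Let $\chi_i:\mathbb R^k\to[0,1]$ be continuous, equal to $1$ near $E_i$, and zero outside $U_i$. For $\lambda=1,2,\dots$ put

$$f_\lambda(z)=\chi_0(z)\sin\lambda z_1+\chi_1(z)(1+\sin\lambda z_1),\qquad G^{(\lambda)}=f_\lambda\circ M-f_\lambda(0).$$

Each $G^{(\lambda)}$ is regular, and $-1\le f_\lambda\le2$. If $f_\lambda(z')-f_\lambda(z)>2$, then $f_\lambda(z)<0$ and $f_\lambda(z')>1$, so $z\in U_0$ and $z'\in U_1$. It follows that $\omega(G^{(\lambda)};M,\delta)\le2$.

Suppose that (b) is false. Then for every $\lambda$ there is a polynomial $P_\lambda$ of degree less than $\Lambda/15000$ with

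$$|f_\lambda-P_\lambda|\le1+3\eta\quad\text{on }I^k.$$

These polynomials form a bounded sequence in a finite-dimensional space. A subsequence converges uniformly on $I^k$ to a polynomial $P$ in the same space.

Let $z\in E_0$. For large $\lambda$, the function $f_\lambda$ takes both values $1$ and $-1$ at points of $I^k$ within $2\pi/\lambda$ of $z$. Hence $P(z)$ is within $1+3\eta$ of both values, which means that $|P(z)|\le3\eta$. The same argument with the values $0$ and $2$ gives $|P-1|\le3\eta$ on $E_1$. This contradicts 2). ∎

If the degree is ignored, Theorem 1 gives the following corollary. It is a form of the known principle mentioned in the Introduction, and we record it to make the connection with [3].

**Theorem 2:** Let $G$ be bounded, and let $H$ be any nonempty family of bounded input-output maps. Then

$$\inf_{M,N}\|G-N\circ M\|=\tfrac12\inf_{M,\delta}\omega(G;M,\delta).$$

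Here $M$ ranges over the banks drawn from $H$, and $N$ ranges over either all polynomials or all continuous functions.

**Proof:** Scale $M$ and let $\eta\to0$ in Theorem 1(a) to get "$\le$". Conversely, a continuous $N$ is uniformly continuous on a cube containing $M(X)$. So for each $\epsilon>0$ and all small enough $\delta$,

$$\omega(G;M,\delta)\le2\|G-N\circ M\|+\epsilon.\qquad∎$$

We now recover Theorem 1 of [3]. In that setting $G$ is causal and time-invariant and has approximately-finite memory. The members $h$ of $H$ are causal and time-invariant, their functionals on each $C^{n+1}$ are continuous, and $h^\alpha\in H$ for all $\alpha$. The map $N$ is taken from a set $D_k$ of continuous functions that approximates, on compact sets, every polynomial without constant term. The theorem asserts that the following are equivalent.

(i) $G$ is a uniform limit of maps $N\circ(h_1^\alpha,\dots,h_k^\alpha)$ with $h_j\in H$ and $N\in D_k$.

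(ii) Each $G_n$ is continuous, and any two points of $C^{n+1}$ separated by $G_n$ are separated at time $n$ by some member of $H$.

Assume (ii), and choose $\alpha$ with $\|G-G^\alpha\|\le\epsilon$. By causality and time-invariance,

$$G^\alpha(s,n)=G_\alpha(s(n-\alpha),\dots,s(n)), \tag{12}$$

and likewise for each $h\in H$. In particular, $G$ and all the $h^\alpha$ are bounded.

The pairs $(u,u')$ with $|G_\alpha(u)-G_\alpha(u')|\ge\epsilon$ form a compact set. So there are $h_1,\dots,h_k\in H$ and $\delta_0>0$ such that, on each such pair, the values of some $h_j$ at time $\alpha$ differ by more than $\delta_0$. The bank $M=(h_1^\alpha,\dots,h_k^\alpha)$ then has separation modulus at most $3\epsilon$ at the common resolution $\delta_0$. Theorem 1(a) gives a polynomial with $\|G-N\circ M\|\le2\epsilon$.

Time-invariant maps vanish at the zero input, so $|N(0)|\le2\epsilon$. Approximating $N-N(0)$ by a member of $D_k$ gives (i).

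Conversely, (i) implies that $G$ is bounded and, by Theorem 2, that for each $\epsilon>0$ some bank from $H$ has $\omega(G;M,\delta)<\epsilon$ for some $\delta$. Any two points of $C^{n+1}$ at which $G_n$ differs by $\epsilon$ or more are then separated by more than $\delta_j$ by some $h_j$. Since the functionals of the $h_j$ are continuous, both parts of (ii) follow.

### 2.3. Volterra-Series Approximants

Let $C=I$. A doubly-finite Volterra approximant of order at most $p$ is a map $P\circ M$, where $M$ is a delay line of any length and $P$ is a polynomial of degree at most $p$ with $P(0)=0$. The criterion in [3] tells us when such approximants exist. We now find the order required for the Lipschitz fading-memory classes whose metric entropy is studied in [8].

Let $w_0\ge w_1\ge\dots>0$ tend to zero. Let $\mathcal G(w)$ be the set of causal time-invariant $G$ such that

$$|G(s,n)-G(s',n)|\le\max_{0\le j\le n}w_j|s(n-j)-s'(n-j)|$$

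for all $s$, $s'$ and $n$. Let $p(\epsilon)$ be the least $p$ such that every member of $\mathcal G(w)$ is within $\epsilon$ of an approximant of order at most $p$. Put

$$\nu(\epsilon)=\sum_{j\ge0}\lfloor w_j/\epsilon\rfloor.$$

**Theorem 3:** For every such $w$ and every $\epsilon>0$,

$$\nu(2\epsilon)\le p(\epsilon)\le1000\,\nu(\epsilon/5).$$

**Proof:** For the lower bound, put $\ell_j=\lfloor w_{j-1}/(2\epsilon)\rfloor$ for $j\ge1$. Let $k$ be the number of positive $\ell_j$; we may assume $k\ge1$. Take the grid in $I^k$ with $\ell_j+1$ points and spacing $2/\ell_j$ in coordinate $j$, and assign the values $\pm2\epsilon$ to it alternately.

Distinct grid points are at least $4\epsilon$ apart in the metric $\max_jw_{j-1}|z_j-z'_j|$. By McShane's extension theorem, these values extend to a function $f$ on $I^k$ that is $1$-Lipschitz in that metric. With $M$ the delay line of length $k$, the map $G=f\circ M-f(0)$ belongs to $\mathcal G(w)$.

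Suppose that an approximant with polynomial $P$ is within $\epsilon$ of $G$. Set any variables of $P$ beyond the first $k$ equal to zero. Then $P+f(0)$ alternates in sign on the grid, and P.2 shows that its degree is at least $\sum\ell_j=\nu(2\epsilon)$.

For the upper bound, let $G\in\mathcal G(w)$ and $\gamma=\epsilon/5$. Let $k$ be the number of $j$ with $w_j\ge\gamma$. If $k=0$, the zero approximant suffices. Otherwise let $M$ be the delay line of length $k$, and put

$$\delta_j=\gamma/w_{j-1},\qquad f(z)=G_{k-1}(z_k,\dots,z_1).$$

Then $f(0)=0$, and $\|G-f\circ M\|\le\gamma$ by (12). Also $|f(z)-f(z')|\le\gamma$ whenever $|z_j-z'_j|\le\delta_j$ for all $j$.

Take $K$ and $\Delta$ from Lemma 1 with $\eta=1/4$. Since $\log(j+1)/\delta_j\le j/\delta_j\le A$ and $A\le2\nu(\gamma)$,

$$200\Lambda(\delta,1/4)\le200(1+\log4)A\le1000\,\nu(\gamma).$$

For continuous periodic functions $F$ on $\mathbb R^k$, define

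$$[F]=\sup_{\theta\in\mathbb R^k,\ t\in\Delta}|F(\theta)-F(\theta-t)|,\qquad (UF)(\theta)=\int_\Delta\big(F(\theta)-F(\theta-t)\big)K(t)\,dt.$$

Let $VF$ be the same integral taken over the complement of $\Delta$. Then

$$F-VF=K*F+UF,\qquad \|UF\|\le[F].$$

The operator $V$ preserves evenness, has norm at most $1/2$, and commutes with translations. Hence $[VF]\le[F]/2$.

Now let $F(\theta)=f(\cos\theta)$ and $F^*=\sum_{i\ge0}V^iF$. We have $[F]\le\gamma$, so $[F^*]\le2\gamma$. Also,

$$F=F^*-VF^*=K*F^*+UF^*.$$

By P.1, $(K*F^*)(\theta)=P(\cos\theta)$ for a polynomial $P$ of degree at most $1000\,\nu(\gamma)$. It follows that $|f-P|\le2\gamma$ on $I^k$, and in particular that $|P(0)|\le2\gamma$. The approximant $(P-P(0))\circ M$ is therefore within $5\gamma=\epsilon$ of $G$. ∎

### 2.4. Comments

For $w_j=\rho^j$ with $0<\rho<1$, and for $\epsilon\le1/4$, Theorem 3 places $p(\epsilon)$ between two absolute multiples of $1/((1-\rho)\epsilon)$. For $w_j=(j+1)^{-a}$, the order of $p(\epsilon)$ as $\epsilon\to0$ is

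$$\epsilon^{-1}\ \ (a>1),\qquad \epsilon^{-1}\log(1/\epsilon)\ \ (a=1),\qquad \epsilon^{-1/a}\ \ (0<a<1).$$

The lower bound in Theorem 3 allows approximants with arbitrarily long memory. It therefore also applies to a polynomial following any bank of linear finite-impulse-response filters, however large the bank is and even if it is chosen for the particular $G$.

The proof of Theorem 3 contains a Jackson inequality with absolute constants. If a continuous $f$ on $I^k$ varies by at most $\gamma$ whenever each coordinate $z_j$ varies by at most $\delta_j$, then $f$ is within $2\gamma$ of a polynomial of degree at most $480\sum1/\delta_j$.

The optimality in Theorem 1 is a worst-case statement. A particular pair $G$, $M$ may admit a much smaller degree, and we have not tried to optimize the numerical constants.

Finally, the proofs of Theorem 1(a) and Theorem 2 use no property of the set $X$. They apply without change to bounded noncausal maps, to continuous-time systems, to constrained sets of inputs, and to the multivariable maps that arise in image processing.
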